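\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{Runge approximation for Lipschitz BSDEs\\ and applications to non linear optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first part of this paper concerns scalar BSDEs with a Lipschitz driver, in a filtration which carries a Brownian motion and need not be quasi-left continuous. We prove an approximation theorem of Runge type. By changing the terminal condition on a single event, however unlikely, the solution $(Y,Z)$ can be brought arbitrarily close in measure to any pair of predictable processes, up to the time at which the event is ruled out. From this we compute, for an arbitrary $\sigma$-field, the order which replaces the conditional $g$-expectation.

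The second part concerns optimal stopping, for drivers $g(t,z)$ which vanish at $0$ and satisfy a non linearity condition, such as $\kappa|z|$. We find the exact number of real components that a Lipschitz conditional value needs under given information. It is one in the predictable setting and infinite in the basic filtering model. We also prove a unique continuation theorem: the initial values of the predictable stopping problems whose reward vanishes outside a given predictable set determine the driver, exactly up to the time at which this set can no longer be reached. This fails for linear drivers.

\smallskip
\noindent\textbf{Keywords:} backward stochastic differential equation, $g$-expectation, predictable optimal stopping, partial information, Runge approximation, unique continuation.
\end{abstract}

\section{Introduction}

Non linear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, who worked in the filtration of a Brownian motion $W$. In a larger filtration one adds a martingale $M$ orthogonal to $W$ (El Karoui and Huang \cite{EH}). The equation with driver $g$ and terminal condition $X$ then reads
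$$Y_t=X+\int_t^Tg(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s-(M_T-M_t).$$
Following Peng \cite{Peng}, one regards $\E^g_t[X]=Y_t$ as a non linear conditional expectation.

Optimal stopping under these operators is solved by reflected BSDEs. See \cite{EKPPQ} for the origin of these equations and \cite{GIOQ} for irregular rewards. Bouhadou and Ouknine \cite{BO} considered an agent restricted to predictable stopping times, and introduced for this purpose a $g$-expectation conditional on $\F_{S-}$. Recently Elmansouri, A.~Ouknine and Y.~Ouknine \cite{EOO} treated all Meyer $\sigma$-fields between the predictable and the optional ones.

These theories rest on the zero-one law: once an event is ruled out, the payoff on it has no influence on the solution. An agent with less information must also split payoffs along events which the filtration has not yet decided. So one needs to know how much influence such an event has.

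In the first part we show that its influence is total. Let $g$ be any Lipschitz driver, let $B$ be an event, and let $\rho$ be the first zero of $P(B|\F_t)$, or $T$ if there is none. As $X$ varies on $B$ alone, the pairs $(Y,Z)$ are dense, for convergence in $dP\otimes dt$ measure on $[0,\rho]$, among \emph{all} pairs of predictable processes (Theorem \ref{runge}). The target $Y$ need not be a semimartingale, and the target $Z$ need not be related to it. We deduce an exact formula for the failure of the zero-one law on an arbitrary event (Theorem \ref{defect}). For every $\sigma$-field $\G$, we then determine when one payoff is better than another on each event of $\G$, whatever is paid elsewhere (Theorem \ref{order}).

In the second part the driver does not depend on $y$, vanishes at $z=0$ and satisfies the non linearity condition (N) of Section \ref{sec5}. We obtain two results on optimal stopping.
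\begin{itemize}
\item Backward induction summarises a future payoff, observable or not, by a conditional value. We allow this value to be a vector, Lipschitz in the payoff, and we find its smallest possible dimension for every $\G$ (Theorem \ref{dim}). The answer does not depend on the driver. For a Brownian signal observed in white noise, no finite dimension suffices.
\item Let $H$ be a predictable set. Two drivers, one of which satisfies (N), give the same initial value to all the predictable stopping problems with $[0,1]$-valued reward carried by $H$ if and only if they coincide as long as $H$ can be reached (Theorem \ref{uc}). For instance, the claims that pay only when $W_T$ lies in a small ball determine the whole driver. This is false for linear drivers.
\end{itemize}

We now compare these results with earlier work. The papers \cite{BO,EOO} condition on $\sigma$-fields lying between $\F_{S-}$ and $\F_S$. Cohen \cite{Cohen} and Berton, Doldi and Maggis \cite{BDM} describe the functionals which have a scalar conditional version for all $\sigma$-fields at once; see also \cite{KS}. Here the $\sigma$-field is fixed and arbitrary, and we compute what replaces the scalar version. The order that we use comes from Savage's sure-thing principle, and Corollary \ref{convex} resembles the unambiguous preference of \cite{GMM}. The uniqueness theorems of Chen \cite{Chen} and Briand et al.\ \cite{BCHMP} recover the driver from the values of all claims, whereas Theorem \ref{uc} uses the claims carried by one set.

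Some ideas are borrowed. Steering a stochastic integral to a prescribed value in a short time is due to Dudley \cite{Dudley}. The form of Theorem \ref{runge} is suggested by the Runge property of the fractional Laplacian \cite{DSV,GSU}. That non linearity can help in an inverse problem is known for wave equations \cite{KLU}.

\medskip
\noindent\textbf{Organisation of the paper:}
Section 2 fixes the notation. The approximation theorem is proved in Section 3 and applied to conditioning in Section 4. Section 5 deals with stopping under general information, and Section 6 with unique continuation. The Appendix contains the proof of a steering lemma.

\section{Preliminaries and definitions}

Let $(\Omega,\F,\mathbb F=(\F_t)_{t\le T},P)$ satisfy the usual conditions, with $\F_0$ trivial and $\F=\F_T$. Let $W$ be a $d$-dimensional $\mathbb F$-Brownian motion, $d\ge1$. Nothing else is assumed on $\mathbb F$. Our conventions are as follows.
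\begin{itemize}
\item Sub-$\sigma$-fields contain the null sets. Stopping times take values in $[0,T]$ unless otherwise stated, and $\mathcal T^p$ is the set of predictable ones.
\item For processes, ``a.e.'' and ``in measure'' refer to $dP\otimes dt$.
\item $\mathbb H^2$ is the space of predictable processes in $L^2(dP\otimes dt)$, and $\mathcal S^2$ that of c\`adl\`ag adapted processes with square integrable supremum.
\item $\mathcal M^{2,\perp}$ is the space of square integrable martingales, null at $0$ and orthogonal to $W$. Each square integrable martingale is uniquely the sum of a constant, an integral $\int Z\,dW$ with $Z\in\mathbb H^2$, and an element of $\mathcal M^{2,\perp}$.
\item For a bounded predictable process $\ell=(a,\theta)$ with values in $\R\times\R^d$,
$$\Gamma^\ell_t=\exp\Big(\int_0^t\big(a_s-\tfrac12|\theta_s|^2\big)ds+\int_0^t\theta_s\,dW_s\Big).$$
If $|\ell|\le K$, $q\in\R$ and $\sigma\le\tau$, then $E[(\Gamma^\ell_\tau/\Gamma^\ell_\sigma)^q|\F_\sigma]\le C(q,K,T)$.
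\end{itemize}
We refer to \cite{DM} for the general theory of processes.

\begin{definition}[Lipschitz driver]
Write $x=(y,z)\in\R^{1+d}$. A Lipschitz driver is a real function $g(\omega,t,x)$, predictable in $(\omega,t)$, such that $g(\cdot,0)\in\mathbb H^2$ and $|g(t,x)-g(t,x')|\le K|x-x'|$ for a constant $K$.
\end{definition}

\begin{definition}[$g$-evaluation]
For a stopping time $\tau$ and $X\in L^2(\F_\tau)$, the equation
$$dY_t=-g(t,Y_t,Z_t)\,dt+Z_t\,dW_t+dM_t\ \text{ on }[0,\tau],\qquad Y_\tau=X,$$
has a unique solution in $\mathcal S^2\times\mathbb H^2\times\mathcal M^{2,\perp}$ (see \cite{EH,EPQ}). For $\sigma\le\tau$ we put $\E^g_{\sigma,\tau}[X]=Y_\sigma$. We abbreviate $\E^g_\sigma=\E^g_{\sigma,T}$ and $\E^g=\E^g_{0,T}$. When $\tau=T$, we denote by $x^X$ the predictable process $(Y_-,Z)$, which equals $(Y,Z)$ a.e.
\end{definition}

By uniqueness, $\E^g_{\sigma,\tau}\circ\E^g_{\tau,\tau'}=\E^g_{\sigma,\tau'}$. We recall the usual linearisation \cite{EPQ}.

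\begin{lemma}\label{lin}
Let $f,g$ be Lipschitz drivers with constant $K$. Let $(Y,Z,M)$ and $(Y',Z',M')$ be the solutions on $[0,\tau]$ for $(g,X)$ and $(f,X')$. There is a predictable $\ell$ with $|\ell|\le K$ such that, for $\sigma\le\tau$,
\begin{equation}\label{eqlin}
\Gamma^\ell_\sigma(Y'_\sigma-Y_\sigma)=E\Big[\Gamma^\ell_\tau(X'-X)+\int_\sigma^\tau\Gamma^\ell_s\,(f-g)(s,Y_s,Z_s)\,ds\,\Big|\,\F_\sigma\Big].
\end{equation}
\end{lemma}

\begin{proof}
Take $\ell$ parallel to $D=(Y'_--Y_-,Z'-Z)$, with $\ell\cdot D=f(\cdot,Y'_-,Z')-f(\cdot,Y_-,Z)$. Apply the product rule to $\Gamma^\ell(Y'-Y)$. The local martingale which appears has an integrable supremum.
\end{proof}

\begin{remark}
Formula \eqref{eqlin} gives the comparison theorem, the strict monotonicity of $\E^g_{\sigma,\tau}$ and its continuity in $L^2$. It gives the \emph{zero-one law}: if $X=X'$ on $A\in\F_\sigma$, then $\E^g_{\sigma,\tau}[X]=\E^g_{\sigma,\tau}[X']$ on $A$. It also gives
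\begin{equation}\label{stab}
\big|\E^f_{0,\tau}[X]-\E^g_{0,\tau}[X]\big|^2\le C\,E\int_0^\tau|(f-g)(s,Y_s,Z_s)|^2ds,
\end{equation}
where $(Y,Z)$ is the solution for $(g,X)$ and $C=C(K,T)$.
\end{remark}

\begin{definition}
For $B\in\F$, let $\pi$ be the c\`adl\`ag martingale $\pi_t=P(B|\F_t)$. The time at which $B$ is \emph{ruled out} is
$$\rho(B)=\inf\{t:\pi_t=0\}\wedge T.$$
\end{definition}

\begin{remark}\label{rho}
Being a non negative martingale, $\pi$ is a.s.\ bounded away from $0$ on each compact subinterval of $[0,\rho(B)[$. By optional sampling, $\rho(B)=T$ a.s.\ on $B$. In particular $B\in\F_{\rho(B)}$.
\end{remark}

\section{BSDE whose terminal condition is free on one event}

\begin{theorem}[Runge approximation]\label{runge}
Let $g$ be a Lipschitz driver, $X\in L^2(\F)$, $B\in\F$ and $\rho=\rho(B)$. For a predictable process $\hat x$ with values in $\R^{1+d}$, the following assertions are equivalent.
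\begin{enumerate}
\item[(i)] There are $X_n\in L^2(\F)$ with $X_n=X$ outside $B$ and $x^{X_n}\to\hat x$ in measure.
\item[(ii)] $\hat x=x^X$ a.e.\ on $]\rho,T]$.
\end{enumerate}
In (i) one may require in addition that $\E^g[X_n]=\E^g[X]$ for all $n$.
\end{theorem}

\begin{remark}
If $P(B|\F_t)>0$ for all $t<T$, condition (ii) is empty. This is the case for $B=\{|W_T-a|<\varepsilon\}$. No bound on $\|X_n\|_{L^2}$ is asserted.
\end{remark}

We shall construct a solution forwards in time, and then choose the payoff on $B$ which continues it. Each step needs a lemma.

\begin{lemma}[Steering]\label{steer}
Let $F(\omega,t,u,\beta)$, $(u,\beta)\in\R\times\R^d$, be predictable in $(\omega,t)$, with $F(t,0,0)=0$ and
$$|F(t,u,\beta)-F(t,u',\beta')|\le\kappa_t(|u-u'|+|\beta-\beta'|),$$
where $\int_0^T\kappa_t^2dt$ is bounded. For a bounded predictable $\beta$, let $U^\beta$ be the solution of
$$U_t=\int_0^tF(s,U_s,\beta_s)\,ds+\int_0^t\beta_s\,dW_s.$$
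Then $\sup_t|U^\beta_t|\in L^4$, and the pairs $(U^\beta,\beta)$ are dense in measure among all predictable pairs.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{ivt}
Let $\sigma$ be a stopping time and $v$ an $\F_\sigma$-measurable variable. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $v=\pi_\sigma U$ with $U\in L^2(\F_\sigma)$;
\item[(b)] $0\le v\le\E^g_\sigma[X+\one_B]-\E^g_\sigma[X]$.
\end{enumerate}
Then there is an $\F_\sigma$-measurable $c$ with $c\one_B\in L^2$ and $\E^g_\sigma[X+c\one_B]=\E^g_\sigma[X]+v$. In case (b) one can take $0\le c\le1$.
\end{lemma}

\begin{proof}
For rational $r$ put $\phi(r)=\E^g_\sigma[X+r\one_B]-\E^g_\sigma[X]$. By \eqref{eqlin}, each difference quotient of $\phi$ has the form $E[q\one_B|\F_\sigma]$, with $q=\Gamma^\ell_T/\Gamma^\ell_\sigma$ and $|\ell|\le K$. H\"older's inequality gives
$$\pi_\sigma\le E[q\one_B|\F_\sigma]^{2/3}\,E[q^{-2}|\F_\sigma]^{1/3}.$$
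Using the Cauchy--Schwarz inequality for the upper bound, we obtain
\begin{equation}\label{slope}
C^{-1}\pi_\sigma^{3/2}\le\frac{\phi(r')-\phi(r)}{r'-r}\le C\pi_\sigma^{1/2}.
\end{equation}
So $\phi=0$ on $\{\pi_\sigma=0\}$, where also $v=0$, and there we put $c=0$. On $\{\pi_\sigma>0\}$, the function $\phi$ extends a.s.\ to an increasing homeomorphism of $\R$ which fixes $0$, and we put $c=\phi^{-1}(v)$.

In case (b), $0\le c\le 1$. In case (a), $|c|\le C|U|\pi_\sigma^{-1/2}$ on $\{\pi_\sigma>0\}$, so that
$$E[c^2\one_B]=E[c^2\pi_\sigma]\le C^2E[U^2]<\infty.$$
Take $\F_\sigma$-measurable $c_j\to c$, each with finitely many rational values, such that $|c_j|\le|c|$. The zero-one law gives $\E^g_\sigma[X+c_j\one_B]=\E^g_\sigma[X]+\phi(c_j)$, and we let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{runge}]
Let $(Y,Z,M)$ be the solution for $X$.

\textbf{(1) After $\rho$.} Suppose $X'=X$ outside $B$. Then $X'=X$ on $\{\rho<T\}$. By the zero-one law, on this event the two first components agree on $[\rho,T]$. Since $Z$ is the density of $[Y,W]$, we get $x^{X'}=x^X$ a.e.\ on $]\rho,T]$. Hence (i) implies (ii), and for the converse it suffices to approximate $\hat x$ on $[0,\rho]$.

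\textbf{(2) A family of forward solutions.} Write $\pi=\pi_0+\int\psi\,dW+N$ with $N\in\mathcal M^{2,\perp}$, and put
$$\sigma_k=\inf\Big\{t:\ \pi_t\le\frac1k\ \text{ or }\int_0^t|\psi_s|^2ds\ge k\Big\}\wedge T.$$
By Remark \ref{rho}, $\sigma_k\uparrow\rho$. Fix $k$ and write $\sigma=\sigma_k$. On $]0,\sigma]$ we have $\pi_-\ge1/k$, and we define
$$F(t,u,\beta)=\frac{g(t,x^X_t)-g\big(t,\,x^X_t+(\pi_{t-}u,\ u\psi_t+\pi_{t-}\beta)\big)-\beta\cdot\psi_t}{\pi_{t-}}.$$
Elsewhere $F=0$. Lemma \ref{steer} applies with $\kappa=k(K+1)(1+|\psi|)\one_{]0,\sigma]}$. For a bounded predictable $\beta$ and $U=U^\beta$, put
$$\tilde Y=Y+\pi U,\qquad \tilde Z=Z+U\psi+\pi_-\beta,\qquad \tilde M=M+\int U\,dN.$$
These processes lie in $\mathcal S^2$, $\mathbb H^2$ and $\mathcal M^{2,\perp}$, because $\sup|U|\in L^4$ and $[\pi]_T\in L^2$. The product rule gives
$$d(\pi U)=\big(\pi_-F(t,U,\beta)+\beta\cdot\psi\big)dt+(U\psi+\pi_-\beta)\,dW+U\,dN.$$
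By the choice of $F$, it follows that $d\tilde Y=-g(t,\tilde Y,\tilde Z)\,dt+\tilde Z\,dW+d\tilde M$ on $[0,\sigma]$.

\textbf{(3) Terminal condition.} Lemma \ref{ivt}(a) provides $X'=X+c\one_B\in L^2$ with $\E^g_\sigma[X']=\tilde Y_\sigma$. By uniqueness, the solution for $X'$ is $(\tilde Y,\tilde Z,\tilde M)$ on $[0,\sigma]$. As $U_0=0$, we have $\E^g[X']=\E^g[X]$.

\textbf{(4) Approximation.} Write $\hat x=(\hat y,\hat z)$. On $]0,\sigma]$ put
$$u=(\hat y-Y_-)/\pi_-,\qquad b=(\hat z-Z-u\psi)/\pi_-,$$
and put $(u,b)=0$ elsewhere. By Lemma \ref{steer} there is a sequence $\beta^n$ with $(U^{\beta^n},\beta^n)\to(u,b)$ in measure. The corresponding pairs $(\tilde Y,\tilde Z)$ tend to $\hat x$ in measure on $]0,\sigma_k]$. The measure of $]\sigma_k,\rho]$ tends to $0$, so a diagonal sequence satisfies (i).
\end{proof}

\section{Conditioning a $g$-evaluation on an arbitrary $\sigma$-field}

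In this section $g$ is any Lipschitz driver. We write $X_A\zeta=\one_AX+\one_{A^c}\zeta$, and we introduce
$$\bar g(t,x)=\sup_{w\in\R^{1+d}}\big(g(t,w+x)-g(t,w)\big).$$
This is a Lipschitz driver with the same constant $K$. It vanishes at $0$ and is subadditive in $x$. By comparison, $\E^{\bar g}_{0,\tau}$ is subadditive as well: the sum of two solutions solves the equation with driver $\bar g$ plus a non negative process.

The zero-one law does not apply to an event which is still undecided. The next result measures its failure exactly.

\begin{theorem}\label{defect}
Let $A\in\F$, $\rho=\rho(A^c)$ and $X,X'\in L^2(\F)$. Then
$$\sup_{\zeta\in L^2(\F)}\Big(\E^g[X_A\zeta]-\E^g[X'_A\zeta]\Big)=\E^{\bar g}_{0,\rho}\Big[\one_A\big(\E^g_\rho[X]-\E^g_\rho[X']\big)\Big].$$
\end{theorem}

\begin{proof}
Let $\delta$ be the variable in the bracket on the right. Since $A\in\F_\rho$, the solutions for $X_A\zeta$ and $X'_A\zeta$ differ by $\delta$ at time $\rho$, whatever $\zeta$ is. Their difference solves the BSDE with driver
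$$g^\zeta(t,x)=g(t,w^\zeta_t+x)-g(t,w^\zeta_t),\qquad w^\zeta=x^{X'_A\zeta}.$$
Therefore
\begin{equation}\label{upper}
\E^g[X_A\zeta]-\E^g[X'_A\zeta]=\E^{g^\zeta}_{0,\rho}[\delta]\le\E^{\bar g}_{0,\rho}[\delta].
\end{equation}

For the reverse inequality, let $\bar x=(\bar Y_-,\bar Z)$ be the solution for $(\bar g,\delta)$ on $[0,\rho]$, and let $\varepsilon>0$. Enumerate $\mathbb Q^{1+d}$, and let $\hat x_t$ be its first point $w$ such that
$$g(t,w+\bar x_t)-g(t,w)\ge\bar g(t,\bar x_t)-\varepsilon.$$
The process $\hat x$ is predictable. Theorem \ref{runge}, applied to $X'$ and $B=A^c$, gives $\zeta_n$ with $w^{\zeta_n}\to\hat x$ in measure on $[0,\rho]$. Since $|g^{\zeta_n}(t,\bar x_t)|\le K|\bar x_t|$, dominated convergence yields
$$\limsup_nE\int_0^\rho|(g^{\zeta_n}-\bar g)(t,\bar x_t)|^2dt\le T\varepsilon^2.$$
We conclude by \eqref{stab}.
\end{proof}

\begin{definition}\label{deforder}
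Let $\G\subset\F$ be a $\sigma$-field. We write $X\preceq_\G X'$ if
$$\E^g[X_A\zeta]\le\E^g[X'_A\zeta]\quad\text{for all }A\in\G\text{ and }\zeta\in L^2(\F).$$
We write $X\sim_\G X'$ if both $X\preceq_\G X'$ and $X'\preceq_\G X$.
\end{definition}

\begin{remark}\label{meyer}
Suppose $\F_{S-}\subset\G\subset\F_S$ for a stopping time $S$. By \eqref{eqlin}, the difference of the two sides in Definition \ref{deforder} has the form $E[\Gamma^\ell_S\one_A(\E^g_S[X]-\E^g_S[X'])]$, and $\Gamma^\ell_S$ is $\G$-measurable. So $\preceq_\G$ simply compares the variables $E[\E^g_S[X]\,|\,\G]$. These are the conditional evaluations of \cite{EOO}. For $S$ predictable and $\G=\F_{S-}$ we obtain $Y_{S-}$, the predictable $g$-expectation of \cite{BO}.
\end{remark}

\begin{lemma}\label{tau}
There is a smallest stopping time $\tau(\G)$ such that $\G\subset\F_{\tau(\G)}$. For a finite partition $\A$, the time $\tau_\A=\tau(\sigma(\A))$ is $\min_{A\in\A}\rho(A^c)$, and it equals $\rho(A^c)$ on each cell $A$. Moreover $\tau_{\A_n}\uparrow\tau(\G)$ along a refining sequence of finite partitions in $\G$, whose first term is arbitrary.
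\end{lemma}

\begin{proof}
Define $\tau_\A$ by the minimum. By Remark \ref{rho}, $\rho(A^c)=T$ outside $A$. Hence $\tau_\A=\rho(A^c)$ on $A$, and $A\cap\{\tau_\A\le t\}=\{\rho(A^c)\le t\}$ a.s.\ for $t<T$. Thus $\A\subset\F_{\tau_\A}$. If $\A\subset\F_\sigma$, then $P(A^c|\F_\sigma)=0$ on $A$, so $\tau_\A\le\sigma$.

It follows that $\tau_\A$ increases under refinement. Its essential supremum over the finite partitions in $\G$ is therefore a limit along a refining sequence, and it has the property required of $\tau(\G)$.
\end{proof}

\begin{theorem}\label{order}
Let $\G\subset\F$ be any $\sigma$-field and $\tau=\tau(\G)$. For $X,X'\in L^2(\F)$, we have $X\preceq_\G X'$ if and only if
$$\E^{\bar g}_{0,\tau}\Big[\one_A\big(\E^g_\tau[X]-\E^g_\tau[X']\big)\Big]\le0\quad\text{for all }A\in\G.$$
\end{theorem}

\begin{proof}
The condition is sufficient: since $A\in\F_\tau$, the argument for \eqref{upper} holds with $\tau$ in place of $\rho$.

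Suppose now that $X\preceq_\G X'$, and put $D_t=\E^g_t[X]-\E^g_t[X']$. Let $A$ be a cell of a finite partition $\A\subset\G$, and let $\rho=\rho(A^c)$. We have $\tau_\A\le\rho$, with equality on $A$, and $\bar g(t,0)=0$. Hence $\E^{\bar g}_{\tau_\A,\rho}[\one_AD_\rho]=\one_AD_{\tau_\A}$, and Theorem \ref{defect} gives
\begin{equation}\label{cell}
\E^{\bar g}_{0,\tau_\A}[\one_AD_{\tau_\A}]\le0.
\end{equation}
By subadditivity, \eqref{cell} holds for all unions of cells.

Fix $A\in\G$. Take $\A_n$ as in Lemma \ref{tau}, starting from $\{A,A^c\}$, and put $\tau_n=\tau_{\A_n}$. The process $D$ solves the BSDE with driver $f(t,x)=g(t,x^{X'}_t+x)-g(t,x^{X'}_t)$, which vanishes at $0$. Since $A\in\F_{\tau_n}$, we get $\one_AD_{\tau_n}=\E^f_{\tau_n,\tau}[\one_AD_\tau]$. So \eqref{cell} reads
$$\E^{f_n}_{0,\tau}[\one_AD_\tau]\le0,\qquad f_n=\bar g\,\one_{[0,\tau_n]}+f\,\one_{]\tau_n,T]}.$$
On $[0,\tau]$ we have $|f_n-\bar g|(t,x)\le2K|x|\one_{]\tau_n,\tau]}(t)$. By \eqref{stab}, the left-hand side tends to $\E^{\bar g}_{0,\tau}[\one_AD_\tau]$.
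\end{proof}

\begin{corollary}\label{convex}
Suppose that $g(t,\cdot)$ is convex or concave for each $(\omega,t)$. Then $X\preceq_\G X'$ if and only if
$$E\big[\Gamma^\ell_\tau\,\E^g_\tau[X]\,\big|\,\G\big]\le E\big[\Gamma^\ell_\tau\,\E^g_\tau[X']\,\big|\,\G\big]\quad\text{a.s.}$$
for every predictable $\ell$ such that $\ell_t\cdot x\le\bar g(t,x)$ for all $x$.
\end{corollary}

\begin{proof}
Here $\bar g(t,\cdot)$ is the recession function of $g(t,\cdot)$, or of $x\mapsto-g(t,-x)$, so it is sublinear \cite[Theorem 8.5]{Rock}. For $\delta\in L^2(\F_\tau)$, the number $E[\Gamma^\ell_\tau\delta]$ is the initial value of the BSDE with driver $\ell\cdot x$. It is at most $\E^{\bar g}_{0,\tau}[\delta]$. Equality holds when $\ell$ is a predictable selection of the subdifferential of $\bar g$ along the solution for $(\bar g,\delta)$. Now apply Theorem \ref{order}.
\end{proof}

\section{Optimal stopping under general information}\label{sec5}

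From now on we consider drivers of dynamic risk measures, and we use two assumptions.
\begin{itemize}
\item[(R)] The Lipschitz driver $g$ does not depend on $y$, and $g(t,0)=0$.
\item[(N)] For a.e.\ $(\omega,t)$ and every $v\in\R^d\setminus\{0\}$, the function $z\mapsto g(t,z+v)-g(t,z)$ is not constant.
\end{itemize}
Under (R), $\E^g_\sigma$ is a contraction of $L^\infty$ and fixes $L^2(\F_\sigma)$. Condition (N) says that $\bar g(t,v)+\bar g(t,-v)>0$ for $v\ne0$. It holds for $g=\kappa|z|$ with $\kappa\neq0$. When $d=1$ it holds as soon as $g(t,\cdot)$ is a.e.\ convex or concave and not linear.

Consider an agent who observes a filtration $\G_t\subset\F_t$ and maximises $\E^g[\xi_\nu]$ over its stopping times $\nu$. The reward $\xi$ is $\mathbb F$-optional, with square integrable supremum. Fix $t<T$ and two rules $\nu,\nu'>t$. If the agent continues beyond $t$ on $A\in\G_t$ and then follows $\nu$, the payoff is $\one_A\xi_\nu+\one_{A^c}\zeta$, where $\zeta\in L^2(\F_t)$ is the amount collected by stopping earlier. In Definition \ref{deforder} with $\G=\G_t$, nothing changes if $\zeta$ is replaced by $\E^g_t[\zeta]$. Hence $\nu$ can be discarded in favour of $\nu'$, without knowing $A$ and $\zeta$, exactly when $\xi_\nu\preceq_{\G_t}\xi_{\nu'}$. In this sense Theorem \ref{order} is the exact form of Bellman's principle for this agent.

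In the predictable setting one number per scenario suffices for this comparison, by Remark \ref{meyer}. We now ask how many are needed in general.

\begin{definition}\label{value}
An \emph{$m$-dimensional conditional value} for $\G$ is a map $\Phi:L^\infty(\F)\to L^\infty(\G;\R^m)$ such that:
\begin{enumerate}
\item[(i)] if $X=X'$ on $A\in\G$, then $\Phi(X)=\Phi(X')$ on $A$;
\item[(ii)] if $\Phi(X)=\Phi(X')$, then $\E^g[X]=\E^g[X']$;
\item[(iii)] $\Phi$ is Lipschitz for the $L^\infty$ norms.
\end{enumerate}
\end{definition}

Put $\tau=\tau(\G)$ and
$$\I_\tau=\Big\{c+\int_0^\tau Z_s\,dW_s:\ c\in\R,\ Z\in\mathbb H^2\Big\}.$$
Let $r(\G)\in\{1,2,\dots,\infty\}$ be the supremum of the integers $n$ for which there are $I_1,\dots,I_n\in\I_\tau$ whose Gram matrix $(E[I_iI_j|\G])_{i,j}$ is invertible with positive probability. This number does not involve $g$.

\begin{theorem}\label{dim}
Assume (R) and (N), and let $m\ge1$. A $\sigma$-field $\G\subset\F$ admits an $m$-dimensional conditional value if and only if $m\ge r(\G)$.
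\end{theorem}

We first identify the equivalence relation.

\begin{lemma}\label{equiv}
Assume (R) and (N). Then $X\sim_\G X'$ if and only if
$$E\big[I\,(\E^g_\tau[X]-\E^g_\tau[X'])\,\big|\,\G\big]=0\quad\text{for all }I\in\I_\tau.$$
\end{lemma}

\begin{proof}
By Theorem \ref{order}, it suffices to show that $\delta\in L^2(\F_\tau)$ satisfies both inequalities $\E^{\bar g}_{0,\tau}[\pm\delta]\le0$ if and only if it is orthogonal to $\I_\tau$. Orthogonality means that $\delta=M_\tau$ for some $M\in\mathcal M^{2,\perp}$. In that case $(\pm M,0,\pm M)$ solves the BSDE with driver $\bar g$, and both values are $0$.

Conversely, put $\underline g(t,z)=-\bar g(t,-z)\le\bar g(t,z)$. The two inequalities say that $\E^{\bar g}_{0,\tau}[\delta]\le0\le\E^{\underline g}_{0,\tau}[\delta]$. Let $(Y,Z,M)$ be the solution for $(\underline g,\delta)$. By \eqref{eqlin},
$$\E^{\bar g}_{0,\tau}[\delta]-Y_0=E\int_0^\tau\Gamma^\ell_s\big(\bar g(s,Z_s)+\bar g(s,-Z_s)\big)ds\ge0.$$
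So $Y_0=0$ and the integral vanishes. Condition (N) gives $Z=0$, whence $\delta=M_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
\textbf{(1) Lower bound.} Suppose that $\Phi$ is an $m$-dimensional conditional value and that $r(\G)>m$. By (i), (ii) and the continuity of $\E^g$ in $L^2$, the equality $\Phi(X)=\Phi(X')$ implies $X\sim_\G X'$.

Choose $I_0,\dots,I_m\in\I_\tau$ whose Gram matrix is invertible with positive probability. Truncate $I_j$ at a high level to obtain a bounded $\F_\tau$-measurable $h_j$, such that the matrix $Q=(E[I_ih_j|\G])_{i,j}$ is still invertible with positive probability. Put $X(c)=\sum_jc_jh_j$.

By (iii), the map $c\mapsto\Phi(X(c))(\omega)$ is a.s.\ Lipschitz on $\mathbb Q^{m+1}$. Let $\varphi(\omega,\cdot):\R^{m+1}\to\R^m$ be its continuous extension. By (i) and uniform approximation, $\Phi(X(c))=\varphi(\cdot,c)$ for every bounded $\G$-measurable $c$. By the Borsuk--Ulam theorem, for almost every $\omega$ there is a unit vector $c$ with $\varphi(\omega,c)=\varphi(\omega,-c)$. The measurable selection theorem allows us to choose $c$ $\G$-measurable.

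Then $X(c)\sim_\G X(-c)$. Both variables are $\F_\tau$-measurable, so Lemma \ref{equiv} gives $Qc=0$ a.s. This is a contradiction.

\textbf{(2) Construction.} Suppose $r(\G)\le m$. For a countable subset of $\I_\tau$, the rank of its Gram matrix is a $\G$-measurable variable bounded by $m$, and it increases with the subset. Taking a countable union, we find a sequence $(I_n)$ for which the expected rank is maximal. Apply the Gram--Schmidt procedure conditionally on $\G$:
$$J_n=I_n-\sum_{k<n}E[I_ne_k|\G]\,e_k,\qquad A_n=\{E[J_n^2|\G]>0\},\qquad e_n=\one_{A_n}\frac{J_n}{E[J_n^2|\G]^{1/2}}.$$
The rank is $\sum_n\one_{A_n}\le m$. Adding one more $I\in\I_\tau$ cannot increase it, so
$$I=\sum_nE[Ie_n|\G]\,e_n\quad\text{for all }I\in\I_\tau.$$
Let $\Phi(X)(\omega)$ be the list of the numbers $E[e_n\E^g_\tau[X]\,|\,\G](\omega)$, taken over the indices $n$ with $\omega\in A_n$ in increasing order, and completed by zeros. Property (i) follows from the zero-one law, as $\G\subset\F_\tau$. Property (iii) follows from $E[e_n^2|\G]\le1$. Property (ii) follows from the last display and Lemma \ref{equiv}.
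\end{proof}

\begin{remark}
We have $r(\G)=1$ exactly when all the elements of $\I_\tau$ are $\G$-measurable. These elements generate $\F_{\tau-}$: for $D\in\F_t$, the event $D\cap\{t<\tau\}$ is a.s.\ the event that $\one_D(W_{s\wedge\tau}-W_{t\wedge\tau})\ne0$ for some rational $s>t$. So $r(\G)=1$ is precisely the situation of Remark \ref{meyer}.
\end{remark}

\begin{remark}
If $\mathbb F$ is generated by $W$, then $\I_\tau=L^2(\F_\tau)$. Under (R) and (N), $X\sim_\G X'$ then means $\E^g_\tau[X]=\E^g_\tau[X']$. However coarse $\G$ is, a conditional value must determine the full information value at time $\tau(\G)$.
\end{remark}

\begin{corollary}[Filtering model]
Assume (R), (N) and $d=2$. Let $b$ be a bounded Borel function, $O_s=\int_0^sb(W^2_u)\,du+W^1_s$, and $\G=\sigma(O_s,\ s\le t)$ with $0<t\le T$. Then $\G$ admits no conditional value of finite dimension.
\end{corollary}

\begin{proof}
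By Girsanov's theorem, $(O,W^2)$ is an $\mathbb F$-Brownian motion under an equivalent probability. So, for $s<t$, the variable $O_t$ is not $\F_s$-measurable on any non null event of $\F_s$. This gives $\tau(\G)=t$. For the same reason, the conditional law of $W^2_t$ given $\G$ has no atom. The powers of $W^2_t$ belong to $\I_t$, and their Gram matrices are therefore a.s.\ positive definite. Thus $r(\G)=\infty$.
\end{proof}

\section{Unique continuation for the predictable value function}

For a driver satisfying (R) and a bounded predictable reward $\xi$, the initial value of the stopping problem of \cite{BO} is
$$V^g(\xi)=\sup_{\nu\in\mathcal T^p}\E^g[\xi_\nu].$$
Let $H\subset\Omega\times[0,T]$ be a predictable set, and let $L=\sup\{t:(\omega,t)\in H\}$ be its end, with $\sup\emptyset=0$. Let $\rho_H$ be the smallest stopping time such that $\rho_H\ge L$ a.s. This is the time at which one knows that $H$ will not be met again.

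\begin{theorem}\label{uc}
Let $g$ and $g'$ satisfy (R), and let $g$ satisfy (N). The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $V^g(\xi)=V^{g'}(\xi)$ for every predictable $\xi$ with $0\le\xi\le\one_H$.
\item[(ii)] $g(t,\cdot)=g'(t,\cdot)$ a.e.\ on $[0,\rho_H]$.
\end{enumerate}
\end{theorem}

The main step is the case of terminal payoffs. It uses a forward construction like the one in Section 3.

\begin{proposition}\label{euro}
Let $g,g'$ be as in Theorem \ref{uc}, and let $B\in\F$. If $\E^g[X]=\E^{g'}[X]$ whenever $0\le X\le\one_B$, then $g(t,\cdot)=g'(t,\cdot)$ a.e.\ on $[0,\rho(B)]$.
\end{proposition}

\begin{proof}
Put $\rho=\rho(B)$ and $\mathcal C=\{X:0\le X\le\one_B\}$. Let $(p,z,m)$ and $(p',z',m')$ be the solutions for $(g,\one_B)$ and $(g',\one_B)$. By \eqref{slope}, both $p$ and $p'$ lie between $C^{-1}\pi^{3/2}$ and $C\pi^{1/2}$. In particular they are bounded away from $0$ on compact subintervals of $[0,\rho[$.

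\textbf{(1) The conditional evaluations are proportional.} We claim that, for $X\in\mathcal C$,
\begin{equation}\label{prop}
\E^g_t[X]/p_t=\E^{g'}_t[X]/p'_t\quad\text{on }[0,\rho[.
\end{equation}
Fix $t<T$. For $X_1,X_2\in\mathcal C$, the event
$$D=\big\{\E^g_t[X_1]\le\E^g_t[X_2],\ \E^{g'}_t[X_1]>\E^{g'}_t[X_2]\big\}$$
is null. Otherwise we would have $\E^g[\one_DX_1]\le\E^g[\one_DX_2]$ and $\E^{g'}[\one_DX_1]>\E^{g'}[\one_DX_2]$, against the hypothesis.

For $\lambda\in\,]0,1[$, let $D^\lambda_\eta$ be an event of probability $\lambda$ determined by $W_{t+\eta}-W_t$. Put $Y=\E^g_\cdot[X]$ and $Y'=\E^{g'}_\cdot[X]$. The zero-one law and \eqref{eqlin} give
$$\E^g_t[\one_{D^\lambda_\eta}X]=E\Big[\frac{\Gamma^\ell_{t+\eta}}{\Gamma^\ell_t}\,\one_{D^\lambda_\eta}Y_{t+\eta}\,\Big|\,\F_t\Big]\longrightarrow\lambda Y_t\quad\text{in }L^1\text{ as }\eta\downarrow0.$$
Here we used that the ratio tends to $1$ in $L^2$, uniformly over $|\ell|\le K$. The same limit holds for $g'$.

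Take $X_1=\one_{D^\lambda_\eta}X$ and $X_2=\one_{D^\mu_\eta}\one_B$, and let $\eta\downarrow0$ along a subsequence. We find that, a.s., $\lambda Y_t<\mu p_t$ implies $\lambda Y'_t\le\mu p'_t$. As $\lambda,\mu$ range over the rationals of $]0,1[$, this gives $Y'_t/p'_t\le Y_t/p_t$ on $\{t<\rho\}$. The roles of $g$ and $g'$ in this step are symmetric, and \eqref{prop} follows by right continuity.

\textbf{(2) An identity between the drivers.} For $0<t<\rho$ put
$$\chi_t=z_t/p_{t-},\qquad G_t(w)=g(t,p_{t-}w)/p_{t-},$$
$$F(t,u,\beta)=uG_t(\chi_t)-G_t(u\chi_t+\beta)-\beta\cdot\chi_t.$$
Define $\chi',G',F'$ in the same way from $g'$. If $dU=\alpha\,dt+\beta\,dW$, then
$$d(pU)=p_-\big(\alpha-UG(\chi)+\beta\cdot\chi\big)dt+p_-(U\chi+\beta)\,dW+U\,dm.$$
Hence $pU$ solves the equation with driver $g$ if and only if $\alpha=F(t,U,\beta)$ a.e. The same holds for $p'U$, $g'$ and $F'$.

Fix $k\ge1$ and put $\sigma_k=\inf\{t:p_t\le1/k\}\wedge T$, so that $\sigma_k\uparrow\rho$. Fix also a rational $r<T$, a vector $\beta\in\mathbb Q^d$, and an open interval $J\subset[0,1]$ with rational ends and midpoint $u_0$. Solve pathwise, for $t\ge r$,
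$$U_t=u_0+\int_r^t\one_{\{s<\sigma_k\}}F(s,U_s,\beta)\,ds+\beta\cdot(W_t-W_r).$$
Let $\sigma$ be the minimum of $\sigma_k\vee r$ and the exit time of $U$ from $J$. By Lemma \ref{ivt}(b) there is $X\in\mathcal C$ with $\E^g_\sigma[X]=p_\sigma U_\sigma$. By uniqueness, $\E^g_t[X]=p_tU_t$ on $[r,\sigma]$.

It follows that $\E^{g'}_t[X]=p'_tU_t$ on $[r,\sigma]$. Indeed, this is \eqref{prop} for $t<\rho$. Both sides vanish on $[\rho,T]$ if $\rho<T$, and at $t=T$ we use $p_T=p'_T$. Consequently
$$F(t,U_t,\beta)=F'(t,U_t,\beta)\quad\text{a.e.\ on }[r,\sigma].$$

For $u\in[0,1]$, the function $|F(s,u,\beta)|$ is bounded by a multiple of $1+|\chi_s|$, which is integrable on $[0,\sigma_k]$. So each $t\in\,]0,\sigma_k[$ belongs to $]r,\sigma[$ when $r<t$ is close enough to $t$. There are only countably many choices of $(k,r,\beta,J)$. Thus, a.e.\ on $[0,\rho]$, the function $(F-F')(t,\cdot,\beta)$ has a zero in every $J$, for every rational $\beta$. By continuity,
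\begin{equation}\label{ident}
F(t,u,\beta)=F'(t,u,\beta)\quad\text{for all }u\in[0,1],\ \beta\in\R^d,\quad\text{a.e.\ on }[0,\rho].
\end{equation}

\textbf{(3) Use of the non linearity.} Put $v=\chi-\chi'$ and take $\beta=w-u\chi'$ in \eqref{ident}. This gives
$$G(w+uv)=G'(w)-w\cdot v+u\big(G(\chi)-G'(\chi')+\chi'\cdot v\big).$$
Subtracting the case $u=0$ from the case $u=1$, we see that $G(w+v)-G(w)$ does not depend on $w$. By (N), $v=0$. The case $u=0$ then gives $G=G'$.

Let $\theta=G(\chi)\chi/|\chi|^2$ on $\{p_->0,\ z\ne0\}$, and $\theta=0$ elsewhere. Then $|\theta|\le K$. Since $z=z'=0$ after $\rho$, we have $g(t,z_t)=\theta_t\cdot z_t$ and $g'(t,z'_t)=\theta_t\cdot z'_t$ a.e.\ on $[0,T]$. So $p$ and $p'$ solve the same linear BSDE, and $p=p'$. Now $G=G'$ means that $g=g'$ a.e.\ on $[0,\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uc}]
(ii)$\Rightarrow$(i). The reward vanishes after $\rho_H$, so each $\xi_\nu$ is $\F_{\rho_H}$-measurable. Its evaluation then depends only on the driver on $[0,\rho_H]$.

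(i)$\Rightarrow$(ii). Let $S$ be a predictable time with values in $]0,T]\cup\{\infty\}$ whose graph lies in $H$. Put $S'=S\wedge T$ and $B=\{S\le T\}\in\F_{S'-}$. Let $g''=g'\one_{[0,S']}+g\one_{]S',T]}$.

Take $0\le X\le\one_B$ and $Y=\E^g_\cdot[X]$. The predictable $g$-expectation $Y_{S'-}=E[Y_{S'}|\F_{S'-}]$ lies between $0$ and $\one_B$. The reward $\xi_t=Y_{t-}\one_{\{t=S\}}$ is predictable, and $0\le\xi\le\one_H$. Moreover $\xi_\nu\le\xi_{S'}=Y_{S'-}$ for every $\nu$. By Remark \ref{meyer},
$$V^g(\xi)=\E^g[Y_{S'-}]=\E^g[Y_{S'}]=\E^g[X],\qquad V^{g'}(\xi)=\E^{g'}[Y_{S'-}]=\E^{g'}[Y_{S'}]=\E^{g''}[X].$$
Proposition \ref{euro} applies to $g$ and $g''$. As $\rho(B)=T$ on $B$, it shows that $g=g'$ a.e.\ on $[0,S]$ on the event $\{S\le T\}$.

For a rational $r\in[0,T[$ and $\varepsilon>0$, the predictable section theorem \cite{DM} gives such a time $S$, with graph in $H\cap\,]r,T]$ and $P(S\le T)\ge P(L>r)-\varepsilon$. Hence $g=g'$ a.e.\ on $[0,L]$. The stopping time
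$$\inf\Big\{t:\int_0^t\one_{\{g(s,\cdot)\ne g'(s,\cdot)\}}ds>0\Big\}\wedge T$$
is therefore at least $L$, and so it is at least $\rho_H$.
\end{proof}

\begin{remark}
Condition (N) cannot be dropped. Let $d=1$ and $H=\{W_T>1\}\times\{T\}$, so that $\rho_H=T$. Choose a smooth $\varphi\ne0$ with compact support in $]-\infty,0[$, such that $|\varphi|\le1/2$ and $E[\varphi(W_T)]=0$. Put $u(t,x)=E[\varphi(x+W_{T-t})]$, and take
$$g=0,\qquad g'(t,z)=\frac{\partial_xu}{1+u}(t,W_t)\,z.$$
Then $\E^{g'}[X]=E[(1+\varphi(W_T))X]$. Assertion (i) holds and assertion (ii) fails.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{steer}]
The equation is solved pathwise. Gronwall's lemma gives
$$\sup|U^\beta|\le C\Big(\|\beta\|_\infty+\sup_t\Big|\int_0^t\beta\,dW\Big|\Big)\in L^4.$$
By truncation and moving averages, it suffices to approximate a pair $(u,b)$ where $u$ is bounded, continuous and adapted, and $b$ is bounded and predictable.

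\textbf{(1) Reduction to a stochastic integral.} Consider the continuous adapted process
$$v_t=u_t-\int_0^tF(s,u_s,b_s)\,ds-\int_0^tb_s\,dW_s.$$
We take $\beta=b+(\gamma,0,\dots,0)$ with $\gamma\ge0$ bounded and predictable, and we put $I=\int\gamma\,dW^1$. Then $U^\beta-u=I-v+R$, where
$$R_t=\int_0^t\big(F(s,U^\beta_s,\beta_s)-F(s,u_s,b_s)\big)ds,\qquad |R_t|\le\int_0^t\kappa_s\big(|R_s|+|I_s-v_s|+\gamma_s\big)ds.$$
By Gronwall's lemma,
$$\int_0^T\big(|U^\beta_s-u_s|+|\beta_s-b_s|\big)ds\le C\,\Theta,\qquad \Theta=\int_0^T(1+\kappa_s)\big(|I_s-v_s|+\gamma_s\big)ds,$$
with $C$ independent of $\gamma$. It remains to make $\Theta$ small in probability.

\textbf{(2) Choice of $\gamma$.} Fix an integer $n$ and numbers $\Lambda>0$ and $0<\eta<T/n$. Put $t_i=iT/n$, $\Delta_0=v_0$ and $\Delta_i=v_{t_i}-v_{t_{i-1}}$ for $1\le i<n$. For $0\le i<n$, let
$$s_i=\inf\Big\{t\ge t_i:\ \sqrt{\Lambda/\eta}\,(W^1_t-W^1_{t_i})=\Delta_i\Big\}\wedge(t_i+\eta).$$
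Take $\gamma=\sqrt{\Lambda/\eta}$ on the intervals $]t_i,s_i]$, and $\gamma=0$ elsewhere. Then $\int_0^T\gamma_s^2ds\le n\Lambda$, and so $E[\sup I^2]\le4n\Lambda$, whatever $\eta$ is.

Let $\Omega_0$ be the event that each level $\Delta_i$ is reached by time $t_i+\eta$. By scaling and the reflection principle,
$$P(\Omega_0^c)\le\sum_{i<n}E\big[1\wedge(|\Delta_i|/\sqrt\Lambda)\big].$$
On $\Omega_0$ we have $I=v_{t_i}$ on $[t_i+\eta,t_{i+1}]$.

\textbf{(3) Estimate.} Put $D_\eta=\bigcup_{i<n}[t_i,t_i+\eta]$. Using the Cauchy--Schwarz inequality on $D_\eta$, we obtain on $\Omega_0$
\begin{align*}
\Theta\le{}&\sup_{|t-s|\le T/n}|v_t-v_s|\int_0^T(1+\kappa_s)\,ds\\
&+\Big(\int_{D_\eta}(1+\kappa_s)^2ds\Big)^{1/2}\Big(\sqrt T\,\big(\sup|I|+\sup|v|\big)+\sqrt{n\Lambda}\Big).
\end{align*}
Choose first $n$ so that the first term is small in probability. Choose next $\Lambda$ so that the bound on $P(\Omega_0^c)$ is small. Finally let $\eta\downarrow0$. In the second term, the first factor tends to $0$ a.s.\ and the second factor stays bounded in probability. This proves the lemma.
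\end{proof}

\end{document}
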